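\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\rm(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}
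\allowdisplaybreaks

\begin{document}

\title{Stationary splitting schemes for convex minimization\\
and the universality of the normal problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The forward-backward and Douglas--Rachford operators are known to have the same
minimal displacement vector. We show that in convex minimization this is a case
of a general principle. Consider a sum of smooth convex functions and at most
one nonsmooth convex function, and a method that combines gradient and proximal
evaluations with fixed scalar coefficients and finite memory. Suppose that its
residuals tend to zero on every solvable problem, in every Hilbert space and for
all Lipschitz constants below some threshold. Suppose also that no evaluation
has a negative net weight, which is automatic when each function is evaluated
once per iteration. We prove that on every problem of the same class, solvable
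or not, the steps of the method converge strongly to a fixed positive multiple
of the minimal displacement vector, and that the method generates a minimizing
sequence for the normal problem. We obtain last-iterate rates when the normal
problem is bounded below. Neither nonexpansiveness nor a Lyapunov function is
assumed.
\end{abstract}

\section{Introduction}

In what follows,
\[
\boxed{\quad X\text{ is a real Hilbert space,}\quad}
\]
and we are interested in minimizing
\begin{equation}\label{e:F}
\boxed{\quad F=h_0+h_1+\dots+h_m,\quad}
\end{equation}
where $m\ge1$, the functions $h_1,\dots,h_m\colon X\to\RR$ are convex with
Lipschitz gradients, and $h_0\colon X\to\left]-\infty,+\infty\right]$ is convex,
lower semicontinuous and proper. The term $h_0$ may be absent. The function $F$
need not have a minimizer, nor be bounded below.

Take for a moment $m=1$ and $\nabla h_1$ nonexpansive. If $T$ is the
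forward-backward operator or the Douglas--Rachford operator, then $T$ is
averaged. Hence $T^nx-T^{n+1}x$ converges strongly to the \emph{minimal
displacement vector}, the element of least norm of $\overline{\ran}(\Id-T)$
(see \cite{BBR}, \cite{BR} and \cite{Pazy}). Bauschke, Hare and Moursi
\cite{BHM} used this vector to define the \emph{normal problem}, a least
perturbation of an inconsistent problem. Moursi \cite[Theorem~4.2]{Moursi} then
proved that the two operators have the \emph{same} minimal displacement vector,
so that they lead to the same normal problem. For \eqref{e:F} this vector is
\begin{equation}\label{e:v}
v:=P_{\overline{\dom}\,F^*}0,
\end{equation}
and the normal problem amounts to minimizing $F_v:=F-\ip{v,\cdot}$ (see
Remark~\ref{r:moursi}). If $v\ne0$, then $F$ decreases at least linearly along
$-v$, so $v$ certifies that there is no solution.

\emph{Our aim is to show that this agreement depends neither on the two
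particular operators nor on nonexpansiveness. It is forced by the behaviour of
an algorithm on the problems that do have a solution.}

By a \emph{scheme} we mean an iteration with finite memory that combines
gradient and proximal evaluations of the functions $h_\lambda$ linearly, with
fixed scalar coefficients. Inertia, relaxation, stored gradients, extragradient
steps and periodic stepsizes are all allowed. Fix a threshold $L$ and consider
only problems whose gradients have a Lipschitz constant smaller than $L$. We
call a scheme \emph{convergent} if its residuals tend to zero on every solvable
problem of this class, in every Hilbert space. A convergent scheme gives each
evaluation a net weight, and the weights of each function add up to the same
number $\kappa$. Our results concern \emph{convergent schemes whose weights are
nonnegative}, and then $\kappa>0$. The sign condition is automatic if each
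function is evaluated once per iteration. Section~\ref{s:schemes} has the
precise definitions. For all such schemes we prove the following.

\begin{itemize}
\item[\bf R1] On every problem of the class, and from every starting point, the
points $y_n$ at which the functions are evaluated satisfy
$y_n-y_{n+1}\to\kappa v$ strongly. The points at which $h_0$ is evaluated (any
evaluation points, if $h_0$ is absent) satisfy $F_v(y_n)\to\inf F_v$. See
Theorem~\ref{t:main}(i)--(ii).

\item[\bf R2] If $F_v$ is bounded below, then
$\norm{y_n-y_{n+1}-\kappa v}=o(1/\sqrt n)$. If $F_v$ has a minimizer, then
$(y_n+n\kappa v)$ is bounded and the computed subgradients converge strongly to
the dual solution of the normal problem. See Theorem~\ref{t:main}(iii)--(iv).

\item[\bf R3] If $F$ has a minimizer, then the iterates converge weakly to one,
and both the residual and the objective gap are $o(1/n)$ at the last iterate,
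although no rate was assumed. See Theorem~\ref{t:main}(v).

\item[\bf R4] Behind these results is a dissipation inequality, valid with or
without solutions, that takes the place of averagedness
(Theorem~\ref{t:diss}). It applies even to schemes whose orbits depend on the
starting point with exponential sensitivity (Example~\ref{ex:long}).
\end{itemize}

Earlier work on problems without solutions follows two routes. The first writes
an algorithm as the iteration of a nonexpansive operator. It covers the
Douglas--Rachford algorithm and ADMM \cite{BGSB,LRY}, the primal-dual hybrid
gradient method \cite{ADLL}, compositions of averaged operators \cite{BM20},
accelerated fixed point iterations \cite{PR} and graph splittings \cite{CLT}.
The second uses an energy function designed for one method. In this way Sakabe
\cite{Sakabe}, building on work with Hirai \cite{HS}, obtained rates of
convergence to \eqref{e:v} for gradient descent and for Nesterov's method. Some
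of these settings, such as several nonsmooth terms or nonperiodic coefficients,
lie outside ours. We know of no earlier theorem that derives the behaviour of a
method on problems without solutions from convergence on solvable problems
alone.

Our description of algorithms is the state-space model of \cite{LRP} and
\cite{UBTG}, with repeated evaluations allowed. The idea of averaging over time
shifts, and then interpolating the result to get a bad problem in a larger
space, appears in the work of Kharitenko and Scherer \cite{KS} on
O'Shea--Zames--Falb multipliers; see also the search for cycles in \cite{GDT}.
Those arguments produce periodic orbits for systems with an equilibrium. Here
the orbits escape to infinity, possibly at a speed much larger than the
oscillation to be controlled. The main work is to remove this drift and then to
attach a solution to what remains.

Section~\ref{s:facts} collects tools from convex analysis, and
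Section~\ref{s:schemes} brings schemes into a standard form.
Section~\ref{s:screw} shows that an orbit which moves by an isometry, at
constant function values, belongs to a solvable problem. From this we derive the
dissipation inequality in Section~\ref{s:diss} and the main theorem in
Section~\ref{s:main}. Particular algorithms are treated in Section~\ref{s:alg}.

\subsection*{Notation}
We fix $L\in\left]0,+\infty\right]$ and a set of \emph{labels} $\Lambda$, which
is either $\{0,\dots,m\}$ or $\{1,\dots,m\}$. A \emph{problem} is a family
$(h_\lambda)_{\lambda\in\Lambda}$ as in \eqref{e:F}, on any real Hilbert space,
such that $\nabla h_1,\dots,\nabla h_m$ are $L'$-Lipschitz for some
$L'\in\left]0,L\right[$. We call $L'$ its \emph{constant}. The problem is
\emph{solvable} if $F=\sum_\lambda h_\lambda$ has a minimizer. We write
$Z:=\argmin F_v$. Real matrices act on tuples of vectors in the usual way, and
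$\one$ is the column of ones. For other notation see \cite{BC}.

\section{Convex functions and interpolation}\label{s:facts}

\begin{fact}\label{f:convex}
The following hold:
\begin{enumerate}
\item If $f\colon X\to\RR$ is convex and $\nabla f$ is $L'$-Lipschitz, then
$f^*$ is strongly convex, $\norm{\nabla f(x)}^2\le2L'(f(x)-\inf f)$, and
\[
f(x)\ge f(y)+\ip{\nabla f(y),x-y}+\tfrac1{2L'}\norm{\nabla f(x)-\nabla f(y)}^2 .
\]
\item For every problem, $\partial F=\sum_\lambda\partial h_\lambda$. If $F$ is
bounded below, then
$-\inf F=\min\{\sum_\lambda h_\lambda^*(k_\lambda)\mid\sum_\lambda k_\lambda=0\}$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Chapters~15, 16 and 18]{BC}.
\end{proof}

\begin{fact}\label{f:erg}
A nonexpansive operator on $X$ with a bounded orbit has a fixed point. If $U$ is
unitary and $k\perp\Fix U$, then $\frac1t\sum_{j=0}^{t-1}U^jk\to0$.
\end{fact}
\begin{proof}
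For the first assertion see \cite{Pazy}. The second is von Neumann's mean
ergodic theorem.
\end{proof}

The next result is the convex interpolation theorem of \cite{THG} and \cite{AM}.
We recall a proof because we need the explicit formula.

\begin{fact}\label{f:interp}
Let $(y_\alpha,u_\alpha,\phi_\alpha)$ be a nonempty family in
$X\times X\times\RR$ such that
\begin{equation}\label{e:interp}
(\forall\alpha,\beta)\qquad
\phi_\alpha\ge\phi_\beta+\ip{u_\beta,y_\alpha-y_\beta}
+\tfrac1{2L'}\norm{u_\alpha-u_\beta}^2 .
\end{equation}
Let $-\infty\le\mu\le\inf_\alpha(\phi_\alpha-\frac1{2L'}\norm{u_\alpha}^2)$, and set
\[
q:=\max\Big\{\mu,\ \sup_\beta\big(\phi_\beta+\ip{u_\beta,\cdot-y_\beta}
+\tfrac1{2L'}\norm{u_\beta}^2\big)\Big\},\qquad
f:=\inf_w\big(q(w)+\tfrac{L'}2\norm{\cdot-w}^2\big).
\]
Then $f$ is convex, $\nabla f$ is $L'$-Lipschitz, $f(y_\alpha)=\phi_\alpha$ and
$\nabla f(y_\alpha)=u_\alpha$.
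\end{fact}
\begin{proof}
Put $w_\alpha=y_\alpha-u_\alpha/L'$. By \eqref{e:interp}, each term defining
$q(w_\alpha)$ is at most $\phi_\alpha-\frac1{2L'}\norm{u_\alpha}^2$, with
equality for $\beta=\alpha$. Hence $q$ is proper and
$u_\alpha\in\partial q(w_\alpha)$. The claims are now standard properties of the
Moreau envelope.
\end{proof}

\begin{lem}\label{l:normal}
For every problem the following hold:
\begin{enumerate}
\item $\norm{q-v}^2\le\norm q^2-\norm v^2$ for all $q\in\dom F^*$.
\item $F_v(x-tv)\le F_v(x)$ for all $x\in X$ and $t\ge0$.
\item If $Z\ne\varnothing$, there is a unique family $(\bar a_\lambda)$, the
\emph{dual solution} of the normal problem, such that
$\sum_\lambda\bar a_\lambda=v$ and $\bar a_\lambda\in\partial h_\lambda(z)$ for
all $\lambda$ and all $z\in Z$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\ip{q,v}\ge\norm v^2$ on $\dom F^*$, which is (i). Together with
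$F=F^{**}$ this gives $F(x-tv)\le F(x)-t\norm v^2$, which is (ii). For (iii),
take $z\in Z$ and $\bar a_\lambda\in\partial h_\lambda(z)$ with sum $v$. These
vectors are unique because all but at most one of them are gradients. If
$z'\in Z$, the nonnegative numbers
$h_\lambda(z')-h_\lambda(z)-\ip{\bar a_\lambda,z'-z}$ add up to zero. Each of
them therefore vanishes, so $\bar a_\lambda\in\partial h_\lambda(z')$.
\end{proof}

\section{Splitting schemes and their weights}\label{s:schemes}

\begin{defn}[\bf scheme]
A \emph{scheme} consists of a set of \emph{calls} $I=\{1,\dots,p\}$, a
surjection $\pi\colon I\to\Lambda$, and matrices $M\in\RR^{d\times d}$,
$N\in\RR^{d\times p}$, $Q\in\RR^{p\times d}$, $R\in\RR^{p\times p}$. The matrix
$R$ is lower triangular, $R_{ii}\le0$ for all $i$, and $R_{ii}<0$ if $\pi(i)=0$.
Given a problem on $X$ and $\xi_0\in X^d$, the \emph{orbit} is defined by
\begin{equation}\label{e:scheme}
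y_n=Q\xi_n+Ru_n,\qquad u_{n,i}\in\partial h_{\pi(i)}(y_{n,i})\quad(i\in I),
\qquad\xi_{n+1}=M\xi_n+Nu_n .
\end{equation}
\end{defn}

The calls are carried out in order. Call $i$ is a gradient evaluation if
$R_{ii}=0$, and a proximal step with stepsize $-R_{ii}$ otherwise. Thus $u_n$,
$y_n$ and $\xi_{n+1}$ are uniquely determined Lipschitz functions of $\xi_n$.
A method with periodic coefficients becomes a scheme when one period is regarded
as one iteration. A \emph{subgradient residual} is a sequence
\[
\bar s_n=\sum_{\lambda\in\Lambda}u_{n,i_\lambda},
\qquad\text{where }\pi(i_\lambda)=\lambda\text{ for every }\lambda .
\]

\begin{defn}[\bf convergent scheme]
A scheme is \emph{convergent} if every orbit of every solvable problem satisfies
\begin{equation}\label{e:conv}
\xi_n-\xi_{n+1}\to0,\qquad y_{n,i}-y_{n,j}\to0,\qquad\bar s_n\to0
\end{equation}
for all $i,j\in I$ and every subgradient residual $(\bar s_n)$.
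\end{defn}

For $k=(k_\lambda)_{\lambda\in\Lambda}$ we write $k^\pi:=(k_{\pi(i)})_{i\in I}$.

\begin{prop}\label{p:form}
Suppose that the scheme is convergent. Then the following hold:
\begin{enumerate}
\item $M^n$ converges to a projection $\Pi$, the matrix $M_0:=M-\Pi$ has
spectral radius less than $1$, and $Q\Pi=\one\ell$ for a row vector $\ell$.
\item Set $c:=-\ell N$, $W:=(\Id-M_0)^{-1}(\Id-\Pi)N$ and $G:=QW+R$. Then
$\Pi W=0$. For every solution of the two linear equations in \eqref{e:scheme},
the variables $x_n:=\ell\xi_n$ and $\eta_n:=(\Id-\Pi)\xi_n-Wu_n$ satisfy
\begin{equation}\label{e:form}
\begin{gathered}
x_{n+1}=x_n-\sum_ic_iu_{n,i},\qquad
\eta_{n+1}=M_0\eta_n+W(u_n-u_{n+1}),\\
y_n=\one x_n+Gu_n+Q\eta_n .
\end{gathered}
\end{equation}
\item The number $\kappa:=\sum_{\pi(i)=\lambda}c_i$ does not depend on
$\lambda$. There are $\tau\in\RR^p$ and a linear form $\rho$ on $\RR^\Lambda$
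such that $Gk^\pi=\tau\sum_\lambda k_\lambda+\one\rho(k)$ for all $k$.
\item $c\ne0$ and $\kappa\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
We test the scheme on $X=\RR$.

(i): If all $h_\lambda$ vanish, then \eqref{e:conv} gives $M^n\to0$ on
$\ran(\Id-M)$. Hence $\RR^d=\ran(\Id-M)\oplus\ker(\Id-M)$, and $M^n$ tends to
the associated projection $\Pi$ onto the kernel. So $M_0^n=M^n-\Pi\to0$. By
\eqref{e:conv} again, all rows of $Q\Pi$ are equal.

(ii): We have $\ell M=\ell\Pi=\ell$, $\Pi M_0=0$ and $W=M_0W+(\Id-\Pi)N$. Hence
$\Pi W=0$ and $(\Id-\Pi)\xi_{n+1}=M_0\eta_n+Wu_n$, and \eqref{e:form} follows.

(iii): Let $\sum_\lambda k_\lambda=0$ and $h_\lambda(x)=k_\lambda x$. This
problem is solvable, $u_n=k^\pi$ and $\eta_n\to0$. By \eqref{e:conv} and
\eqref{e:form}, $ck^\pi=0$ and $Gk^\pi\in\RR\one$. Both claims follow by
linearity.

(iv): Let $h_1(x)=\frac\varepsilon2(x-1)^2$ with $0<\varepsilon<L$, let the
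other functions vanish, and let $\xi_0=0$. Then $u_n\to0$, so $\eta_n\to0$ and
$y_{n,i}\to1$ whenever $\pi(i)=1$. Thus $x_n\to1\ne x_0$, and $c\neq0$. In
particular $\ell\ne0$.

Now take $h_1(x)=\frac\varepsilon2x^2$ instead. The pair
$(x_n,(\Id-\Pi)\xi_n)$ can start anywhere in $\RR\times\ker\Pi$, and it evolves
by a matrix that depends analytically on $\varepsilon$. This matrix is
$\operatorname{diag}(1,M_0)$ at $\varepsilon=0$, and its first diagonal entry is
$1-\kappa\varepsilon+O(\varepsilon^2)$. The simple eigenvalue $1$ therefore
moves to a real eigenvalue $1-\kappa\varepsilon+O(\varepsilon^2)$. If $\kappa<0$,
this eigenvalue exceeds $1$ for small $\varepsilon$, which contradicts
\eqref{e:conv}.
\end{proof}

We call $c_1,\dots,c_p$ the \emph{weights} of the scheme. If each function is
called exactly once, then all weights equal $\kappa$, and they are positive by
Proposition~\ref{p:form}(iv). Until the end of Section~\ref{s:main},
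\[
\boxed{\quad\text{the scheme is convergent and its weights are nonnegative.}\quad}
\]
In particular $\kappa>0$. Along an orbit we set
\[
a_{n,\lambda}:=\frac1\kappa\sum_{\pi(i)=\lambda}c_iu_{n,i},\quad
s_n:=\sum_\lambda a_{n,\lambda},\quad
z_n:=x_n+\rho(a_n),\quad e_{n,i}:=y_{n,i}-z_n .
\]
Proposition~\ref{p:form} yields
\begin{equation}\label{e:xze}
\begin{gathered}
x_{n+1}=x_n-\kappa s_n,\qquad z_{n+1}=z_n-\kappa s_n+\rho(a_{n+1}-a_n),\\
e_n=\tau s_n+G(u_n-a_n^\pi)+Q\eta_n .
\end{gathered}
\end{equation}

An \emph{event} is a pair $\alpha=(t,i)\in\ZZ\times I$. Its label is
$\pi(\alpha):=\pi(i)$, and $\alpha\sim\beta$ means that the labels agree. We put
$n+\alpha:=(n+t,i)$ and $\theta_\alpha:=\tau_i-t\kappa$. For events
$\alpha\sim\beta$ of an orbit, with label $\lambda$, consider the Bregman distance
\[
D(\alpha,\beta):=h_\lambda(y_\alpha)-h_\lambda(y_\beta)
-\ip{u_\beta,y_\alpha-y_\beta}\ge0 .
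\]
For $\alpha\sim\beta\sim\gamma$ we have
\begin{gather}
D(\alpha,\gamma)-D(\alpha,\beta)-D(\beta,\gamma)
=\ip{u_\beta-u_\gamma,y_\alpha-y_\beta},\label{e:three}\\
D(\alpha,\beta)+D(\beta,\alpha)=\ip{u_\alpha-u_\beta,y_\alpha-y_\beta},
\label{e:two}\\
D(\alpha,\beta)\ge\tfrac1{2L'}\norm{u_\alpha-u_\beta}^2
\quad\text{if }\pi(\alpha)\ne0.\label{e:coco}
\end{gather}
The deviation of the orbit from uniform motion at time $n$ is measured by
\begin{equation}\label{e:E}
E_n:=\norm{\eta_n}^2+
\sum_{\substack{\alpha,\beta\in\{n,n+1\}\times I\\ \alpha\sim\beta}}
\big(\norm{u_\alpha-u_\beta}^2+D(\alpha,\beta)\big).
\end{equation}
The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on
the scheme and on $L'$. A scalar expression $q_n$, defined along orbits of
problems with constant $L'$, is \emph{local} if there is an integer $r$,
independent of the problem and of the orbit, such that
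$|q_n|\le r\sum_{|k-n|\le r}E_k$ for $n\ge r$. A vector expression is
\emph{local} if its squared norm is.

\begin{lem}\label{l:local}
The following hold:
\begin{enumerate}
\item The vectors $u_n-a_n^\pi$, $a_{n+1}-a_n$, $e_n-\tau s_n$,
$e_{n+1}-\tau s_n$, $z_{n+1}-z_n+\kappa s_n$ and $y_{n+1,i}-y_{n,i}+\kappa s_n$
are $O(\sqrt{E_n})$.
\item $\ip{s_n,u_\beta-u_\gamma}=O(E_n)$ for $\beta\sim\gamma$ in
$\{n,n+1\}\times I$. Consequently $\norm{s_{n+1}}^2-\norm{s_n}^2=O(E_n)$.
\item For all events $\alpha,\beta$, the equations \eqref{e:form} alone express
\[
y_{n+\alpha}-y_{n+\beta}-(\theta_\alpha-\theta_\beta)s_n
\]
as a fixed linear combination of differences $u_{n+\gamma}-u_{n+\gamma'}$ with
$\gamma\sim\gamma'$ and of components of vectors $\eta_{n+t}$. All these vectors
are local.
\item For $\alpha\sim\beta$, the scalars $\ip{s_n,u_{n+\alpha}-u_{n+\beta}}$ and
$D(n+\alpha,n+\beta)$ are local.
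\end{enumerate}
\end{lem}
\begin{proof}
(i) and (iii) can be read off from \eqref{e:form}, \eqref{e:xze} and \eqref{e:E}.

(ii): Take a call $i$ with the label of $\beta$. Subtracting the identities
\eqref{e:three} for $\alpha=(n+1,i)$ and $\alpha=(n,i)$ gives
$\ip{u_\beta-u_\gamma,y_{n+1,i}-y_{n,i}}=O(E_n)$. Now use (i) and $\kappa>0$.
For the second claim, note that $s_{n+1}-s_n$ is a fixed linear combination of
such differences $u_\beta-u_\gamma$.

(iv): Write $u_{n+\alpha}-u_{n+\beta}$ as a sum of differences at equal or
consecutive times, and use (ii) and the locality of $s_{n+t}-s_n$. The claim
about $D$ then follows from \eqref{e:two} and (iii).
\end{proof}

\begin{lem}\label{l:subexp}
Every orbit of every problem satisfies $\limsup E_n^{1/n}\le1$.
\end{lem}
\begin{proof}
Choose $\bar z\in X$ and $\bar u_\lambda\in\partial h_\lambda(\bar z)$, and put
$h_\lambda^\circ:=h_\lambda(\bar z+\cdot)-h_\lambda(\bar z)-\ip{\bar u_\lambda,\cdot}$.
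These functions are nonnegative and vanish at $0$. Let $T$ and $T_\circ$ be the
maps $\xi_n\mapsto\xi_{n+1}$ for $(h_\lambda)$ and for $(h_\lambda^\circ)$.

We claim that there is $b>0$ such that
$\norm{T_\circ^{n+1}\xi-T_\circ^n\xi}\le b\norm\xi$ for all $n$ and $\xi$. If
not, then, since $T_\circ0=0$, there are $\xi^j\ne0$ and $n_j$ for which the
left side exceeds $4^j\norm{\xi^j}$. Put $t_j=2^{-j}/\norm{\xi^j}$. The
functions $(x_j)_j\mapsto\sum_jt_j^2h_\lambda^\circ(x_j/t_j)$ form a solvable
problem on $\ell^2(X)$ with the same constant. Its orbit starting at
$(t_j\xi^j)_j$ is $(t_jT_\circ^n\xi^j)_j$, whose step at time $n_j$ is longer
than $2^j$. This contradicts \eqref{e:conv}.

Each call computes its subgradient by a Lipschitz map. Passing from $h_\lambda$
to $h_\lambda^\circ$ shifts the argument and the value of that map by constant
vectors. Hence $T^k-T_\circ^k$ is bounded for each $k$, and so
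$\norm{T^k\xi}\le(1+bk)\norm\xi+b_k$ for some number $b_k$. It follows that
$\limsup\norm{\xi_n}^{1/n}\le\inf_k(1+bk)^{1/k}=1$. Finally, by \eqref{e:two},
$E_n$ is at most a constant multiple of $1+\norm{\xi_n}^2$.
\end{proof}

\section{Screw motions and solvable problems}\label{s:screw}

The data in the next result may be unbounded, so their natural interpolants need
not have a minimizer. An arbitrarily small increase of the Lipschitz constant
allows us to create one.

\begin{prop}\label{p:complete}
Let $H$ be a real Hilbert space, let $U$ be a unitary operator on $H$, let
$w\in H$, and set $Vx:=Ux+w$. For $\alpha=(t,i)\in\ZZ\times I$, let
\[
y_\alpha=V^ty_{0,i},\qquad u_\alpha=U^tu_{0,i},\qquad\phi_\alpha=\phi_i\in\RR .
\]
Let $0<L'<L$. Suppose that \eqref{e:interp} holds whenever $\alpha\sim\beta$,
with the quadratic term omitted for the label $0$. Then there is a solvable
problem $(h_\lambda)$ on $H$ such that
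$u_\alpha\in\partial h_{\pi(\alpha)}(y_\alpha)$ for all $\alpha$.
\end{prop}
\begin{proof}
\emph{Step 1: invariant interpolants.} For $\lambda\ge1$, let $f_\lambda$ be the
function that Fact~\ref{f:interp} associates with the data of label $\lambda$,
with a finite $\mu$. Such a $\mu$ exists because $\phi_\alpha$ and
$\norm{u_\alpha}$ take finitely many values. For the same reason $f_\lambda$ is
Lipschitz. If $0\in\Lambda$, let $f_0$ be the lower semicontinuous hull of
\[
x\mapsto\inf\Big\{\sum\nu_\beta\phi_\beta\ \Big|\ x=\sum\nu_\beta y_\beta\Big\},
\]
where the infimum is over finite convex combinations of events with label $0$.
It is minorized by each $\phi_\beta+\ip{u_\beta,\cdot-y_\beta}$ with
$\pi(\beta)=0$. Hence $f_0(y_\beta)=\phi_\beta$ and
$u_\beta\in\partial f_0(y_\beta)$. All the functions $f_\lambda$ are bounded
below and satisfy $f_\lambda\circ V=f_\lambda$.

\emph{Step 2: an invariant dual solution.} By Fact~\ref{f:convex},
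$\sum_\lambda f_\lambda^*(k_\lambda)$ has a unique minimizer $(k_\lambda)$
subject to $\sum_\lambda k_\lambda=0$. Invariance gives
$f_\lambda^*(Uk)=f_\lambda^*(k)+\ip{Uk,w}$ for all $k\in H$. So $(Uk_\lambda)$
is also a minimizer, whence $Uk_\lambda=k_\lambda$ and then
$\ip{k_\lambda,w}=0$. Therefore the functions
\[
g_\lambda:=f_\lambda-\ip{k_\lambda,\cdot}+f_\lambda^*(k_\lambda)
\]
satisfy $g_\lambda\ge0$, $g_\lambda\circ V=g_\lambda$ and
$\inf\sum_\lambda g_\lambda=0$. The vectors
$w_\beta:=u_\beta-k_{\pi(\beta)}\in\partial g_{\pi(\beta)}(y_\beta)$ have only
finitely many different norms.

\emph{Step 3: choice of the minimizer.} If $0\in\Lambda$, let $b$ be the least of
the finitely many values $g_0(y_\beta)$ with $\pi(\beta)=0$. We claim that for
each $\varepsilon>0$ there is $z\in H$ such that
\begin{equation}\label{e:z}
g_\lambda(z)\le\varepsilon\quad(\lambda\ge1),\qquad
g_0(z)\le b\quad(\text{if }0\in\Lambda).
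\end{equation}
This is clear if $0\notin\Lambda$ or $b>0$. Suppose that $b=0$, and let $j$ be a
call of label $0$ with $g_0(y_{t,j})=0$ for all $t$. Since $g_1,\dots,g_m$ are
continuous, there are convex combinations $z'=\sum\nu_\beta y_\beta$ for which
$\sum\nu_\beta g_0(y_\beta)+\sum_{\lambda\ge1}g_\lambda(z')$ is arbitrarily
small. The sum of the $\nu_\beta$ with $g_0(y_\beta)>0$ is then arbitrarily
small too. For each such $\beta=(t,i)$ replace $y_{t,i}$ by $y_{t,j}$, and call
the new convex combination $z$. Then $g_0(z)=0$. Moreover $\norm{z-z'}$ is
arbitrarily small, because $\norm{y_{t,i}-y_{t,j}}$ does not depend on $t$. As
$g_1,\dots,g_m$ are Lipschitz, \eqref{e:z} follows.

\emph{Step 4: the new problem.} Fix $L''\in\left]L',L\right[$ and $\lambda\ge1$.
We check that for small $\varepsilon$ the triples
$(y_\beta,w_\beta,g_\lambda(y_\beta))$ with $\pi(\beta)=\lambda$, together with
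$(z,0,0)$, satisfy \eqref{e:interp} with constant $L''$. The new conditions are
\[
g_\lambda(y_\beta)\ge\tfrac1{2L''}\norm{w_\beta}^2
\qquad\text{and}\qquad
g_\lambda(y_\beta)+\ip{w_\beta,z-y_\beta}+\tfrac1{2L''}\norm{w_\beta}^2\le0 .
\]
The first follows from Fact~\ref{f:convex}(i). If $w_\beta=0$, then
$g_\lambda(y_\beta)=\inf g_\lambda=0$ and the second holds. Otherwise, by
Fact~\ref{f:convex}(i), its left side is at most
\[
\varepsilon-\tfrac1{2L'}\norm{w_\beta-\nabla g_\lambda(z)}^2
+\tfrac1{2L''}\norm{w_\beta}^2,
\qquad\text{where }\norm{\nabla g_\lambda(z)}^2\le2L'\varepsilon .
\]
Since $L'<L''$ and $\norm{w_\beta}$ takes finitely many values, a single
$\varepsilon$ makes this negative for all such $\beta$ and all $\lambda\ge1$.

Let $h_\lambda$ be the resulting interpolant from Fact~\ref{f:interp} plus
$\ip{k_\lambda,\cdot}$. If $0\in\Lambda$, let
$h_0:=\max\{g_0,b\}+\ip{k_0,\cdot}$. Then
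$u_\alpha\in\partial h_{\pi(\alpha)}(y_\alpha)$ for all $\alpha$, and
$k_\lambda\in\partial h_\lambda(z)$ for all $\lambda$. Since
$\sum_\lambda k_\lambda=0$, the point $z$ minimizes $\sum_\lambda h_\lambda$.
\end{proof}

\section{The dissipation inequality}\label{s:diss}

For an averaged operator, each change of the displacement is paid for by a
decrease of its norm. We now show that our schemes have a similar property, up
to boundary terms.

\begin{theorem}\label{t:diss}
For each $L'\in\left]0,L\right[$ there is an integer $K\ge1$ such that every
orbit of every problem with constant $L'$ satisfies, for $K\le n<n'$,
\begin{equation}\label{e:diss}
\frac1K\sum_{k=n}^{n'-1}E_k\le\norm{s_n}^2-\norm{s_{n'}}^2+K(B_n+B_{n'}),
\qquad\text{where }B_n:=\sum_{|k-n|\le K}E_k .
\end{equation}
\end{theorem}
\begin{proof}
Suppose not. For each $K$ choose a problem, an orbit and indices
$K\le n_K<n_K'$ that violate \eqref{e:diss}. From these we construct an orbit of
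a solvable problem that violates \eqref{e:conv}.

\medskip\noindent\emph{Step 1: an invariant mean.}
Let $\Sigma_K:=\sum_{n_K\le k<n'_K}E_k$ along the $K$th orbit. By
Lemma~\ref{l:local}(ii),
$\big|\norm{s_{n_K}}^2-\norm{s_{n_K'}}^2\big|\le C\Sigma_K$. The failure of
\eqref{e:diss} therefore implies
\begin{equation}\label{e:folner}
\Sigma_K>0,\qquad B_{n_K}+B_{n_K'}\le\frac{C+1}K\,\Sigma_K,\qquad
\norm{s_{n_K}}^2-\norm{s_{n_K'}}^2\le\frac{\Sigma_K}K .
\end{equation}
Fix a free ultrafilter $\mathcal U$ on the positive integers. For a local scalar
$q_n$, set
\[
\MM q_n:=\lim_{K\to\mathcal U}\frac1{\Sigma_K}\sum_{n_K\le n<n_K'}q_n .
\]
By \eqref{e:folner}, this limit is finite, $\MM$ is linear and positive, and
\begin{equation}\label{e:mean}
\MM q_{n+1}=\MM q_n,\qquad\MM E_n=1,\qquad
\chi:=\MM\big(\norm{s_n}^2-\norm{s_{n+1}}^2\big)\le0 .
\end{equation}
On local vectors, $\MM\ip{\cdot,\cdot}$ is a positive semidefinite form, so the
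Cauchy--Schwarz and triangle inequalities are available. Every scalar to which
we apply $\MM$ below is local by Lemma~\ref{l:local}.

\medskip\noindent\emph{Step 2: bounds at long range.}
For $\alpha\sim\beta$ put $\hat D(\alpha,\beta):=\MM D(n+\alpha,n+\beta)$. For
$t\in\ZZ$ define nonnegative numbers by
\begin{gather*}
S(t)^2:=\MM\norm{s_{n+t}-s_n}^2,\qquad A(t)^2:=\MM\norm{u_{n+t}-u_n}^2,\\
\Delta(t):=\sum_ic_i\hat D\big((t,i),(0,i)\big).
\end{gather*}
We claim that $S$, $A$ and $\Delta$ are bounded. Let $t\ge1$; the constants in
this step do not depend on $t$. By Lemma~\ref{l:local}(i),
\begin{equation}\label{e:ebound}
\big(\MM\norm{e_{n+t}-e_n}^2\big)^{1/2}\le C(1+S(t)).
\end{equation}
Repeated use of \eqref{e:three} gives
\[
\Delta(t)=t\Delta(1)+\sum_{j=0}^{t-1}\sum_ic_i\,
\MM\ip{u_{n+j,i}-u_{n,i},\,y_{n+j+1,i}-y_{n+j,i}} .
\]
Substitute $y_{k,i}=z_k+e_{k,i}$. By \eqref{e:xze}, the contribution of $z$ to
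the $j$th term is at most
\[
-\kappa^2\MM\ip{s_{n+j}-s_n,s_{n+j}}+CS(j)
=-\tfrac{\kappa^2}2S(j)^2+\tfrac{\kappa^2}2j\chi+CS(j).
\]
Summation by parts turns the total contribution of $e$ into
\[
\sum_{j=1}^{t-1}\sum_ic_i\,\MM\ip{u_{n+j,i}-u_{n+j-1,i},\,e_{n+t,i}-e_{n+j,i}}
\le C\sum_{j=1}^{t-1}(1+S(t-j)),
\]
where we used \eqref{e:ebound}. Since $\chi\le0$, we obtain
\[
0\le\Delta(t)\le\sum_{j=0}^{t-1}\big(C+CS(j)-\tfrac{\kappa^2}2S(j)^2\big).
\]
Hence $\sum_{j<t}S(j)^2\le Ct$. Averaging the triangle inequality
$S(t)\le S(j)+S(t-j)$ over $0\le j\le t$ shows that $S$ is bounded.

Next, by \eqref{e:two} and \eqref{e:mean},
\[
\Delta(t)+\Delta(-t)=\sum_ic_i\,\MM\ip{u_{n+t,i}-u_{n,i},\,y_{n+t,i}-y_{n,i}} .
\]
This time substitute $y_{k,i}=x_k+\rho(a_k)+e_{k,i}$. The contribution of $x$ is
\begin{align*}
-\kappa^2\sum_{j=0}^{t-1}\MM\ip{s_{n+t}-s_n,s_{n+j}}
&=\frac{\kappa^2}2\sum_{j=0}^{t-1}\big(S(t-j)^2-S(j)^2+t\chi\big)\\
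&=\frac{\kappa^2}2\big(S(t)^2+t^2\chi\big)\le C .
\end{align*}
The contribution of $\rho$ is
$\kappa\MM\ip{s_{n+t}-s_n,\rho(a_{n+t}-a_n)}\le CA(t)$. That of $e$ is at most
$CA(t)$ by \eqref{e:ebound}. Thus
\begin{equation}\label{e:DA}
\Delta(t)+\Delta(-t)\le C(1+A(t)).
\end{equation}
On the other hand, $a_{n,\lambda}$ is a convex combination of the $u_{n,i}$ with
label $\lambda$. So \eqref{e:coco} gives
$\MM\norm{a_{n+t,\lambda}-a_{n,\lambda}}^2\le C\Delta(t)$ for $\lambda\ge1$. If
$0\in\Lambda$, then $a_{n,0}=s_n-\sum_{\lambda\ge1}a_{n,\lambda}$. With
Lemma~\ref{l:local}(i) we get $A(t)^2\le C(1+\Delta(t))$. Together with
\eqref{e:DA}, this proves the claim.

\medskip\noindent\emph{Step 3: removing the drift.}
Consider the linear span of the expressions $u_{n+\alpha}-u_{n+\beta}$, for
$\alpha\sim\beta$, and of the components of $\eta_{n+t}$, for $t\in\ZZ$. Equip it
with $\MM\ip{\cdot,\cdot}$, factor out the null vectors and complete. We obtain
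a Hilbert space $H$, and we write $[\,\cdot\,]$ for the class of an expression.
By \eqref{e:mean}, the shift $n\mapsto n+1$ induces a unitary operator $U$ on $H$.

The vectors $[a_{n+t,\lambda}-a_{n,\lambda}]$, $t\in\ZZ$, form the orbit of $0$
under the affine isometry $x\mapsto Ux+[a_{n+1,\lambda}-a_{n,\lambda}]$. This
orbit is bounded by Step~2. By Fact~\ref{f:erg} there is a fixed point
$-k_\lambda$, and so
\[
[a_{n+t,\lambda}-a_{n,\lambda}]=U^tk_\lambda-k_\lambda\qquad(t\in\ZZ).
\]
After subtracting its projection onto $\Fix U$, we may assume that
$k_\lambda\perp\Fix U$. Define
\[
\hat u_{t,i}:=U^t\big(k_{\pi(i)}+[u_{n,i}-a_{n,\pi(i)}]\big),\qquad
\hat\eta_t:=[\eta_{n+t}],\qquad\hat s_t:=U^t\sum_\lambda k_\lambda .
\]
Then $\sum_ic_i\hat u_{t,i}=\kappa\hat s_t$, and
\begin{equation}\label{e:uhat}
\hat u_\alpha-\hat u_\beta=[u_{n+\alpha}-u_{n+\beta}]\qquad(\alpha\sim\beta).
\end{equation}
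Put $Vx:=Ux-\kappa\hat s_0$, $\hat x_t:=V^t0$ and
$\hat y_t:=\one\hat x_t+G\hat u_t+Q\hat\eta_t$. The sequences with hats solve
\eqref{e:form} for $t\in\ZZ$, and $\hat y_{t,i}=V^t\hat y_{0,i}$. Since
$\hat s_0\perp\Fix U$, Fact~\ref{f:erg} gives
\begin{equation}\label{e:sublin}
\norm{\hat y_{t,i}}=o(|t|)\qquad(|t|\to\infty).
\end{equation}
Finally, Lemma~\ref{l:local}(iii) and \eqref{e:uhat} show that
\begin{equation}\label{e:yhat}
[y_{n+\alpha}-y_{n+\beta}-(\theta_\alpha-\theta_\beta)s_n]
=\hat y_\alpha-\hat y_\beta-(\theta_\alpha-\theta_\beta)\hat s_0 .
\end{equation}

\medskip\noindent\emph{Step 4: convexity survives the removal of the drift.}
For $\beta\sim\gamma$ set
\[
\sigma(\beta,\gamma):=\MM\ip{u_{n+\beta}-u_{n+\gamma},s_n}
-\ip{\hat u_\beta-\hat u_\gamma,\hat s_0}.
\]
Apply $\MM$ to \eqref{e:three} and use \eqref{e:uhat} and \eqref{e:yhat}. For
$\alpha\sim\beta\sim\gamma$ this gives
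\begin{equation}\label{e:threehat}
\hat D(\alpha,\gamma)-\hat D(\alpha,\beta)-\hat D(\beta,\gamma)
=\ip{\hat u_\beta-\hat u_\gamma,\hat y_\alpha-\hat y_\beta}
+(\theta_\alpha-\theta_\beta)\sigma(\beta,\gamma).
\end{equation}
Fix a label and a call $i$ of that label with $c_i>0$. Take $\gamma=(0,i)$ and
$\alpha=(t,i)$, and keep $\beta$ fixed. The left side of \eqref{e:threehat} is at
most $\Delta(t)/c_i$, so it is bounded above on $\ZZ$. By \eqref{e:sublin}, the
right side is $-t\kappa\sigma(\beta,\gamma)+o(|t|)$. Letting $t\to\pm\infty$
yields $\sigma(\beta,\gamma)=0$. Since
$\sigma(\beta,\beta')=\sigma(\beta,\gamma)-\sigma(\beta',\gamma)$, the function
$\sigma$ vanishes identically.

Now put
$\psi(\alpha,\beta):=\hat D(\alpha,\beta)+\ip{\hat u_\beta,\hat y_\alpha-\hat y_\beta}$.
Then \eqref{e:threehat} says that
$\psi(\alpha,\gamma)=\psi(\alpha,\beta)+\psi(\beta,\gamma)$. Hence
$\psi(\alpha,\beta)=\phi_\alpha-\phi_\beta$ for some numbers $\phi_\alpha$. As
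$\psi$ is invariant under time shifts, $\phi_{1+\alpha}-\phi_\alpha$ depends only
on the label of $\alpha$. This difference is zero, because
$\psi((t,i),(0,i))=o(|t|)$ when $c_i>0$. So $\phi_{t,i}$ does not depend on $t$,
for any call $i$. Moreover,
\[
\phi_\alpha-\phi_\beta-\ip{\hat u_\beta,\hat y_\alpha-\hat y_\beta}
=\hat D(\alpha,\beta)\ge0,
\]
and by \eqref{e:coco} this number is at least
$\frac1{2L'}\norm{\hat u_\alpha-\hat u_\beta}^2$ if the label is not $0$.

\medskip\noindent\emph{Step 5: the contradiction.}
By Proposition~\ref{p:complete} there is a solvable problem $(h_\lambda)$ on $H$
with $\hat u_\alpha\in\partial h_{\pi(\alpha)}(\hat y_\alpha)$. Let
$\xi_0:=\hat\eta_0+W\hat u_0$. Since $\Pi\hat\eta_0=0$ and $\Pi W=0$, we have
$\Pi\xi_0=0$ and $\ell\xi_0=0=\hat x_0$. By \eqref{e:form}, the linear equations
in \eqref{e:scheme}, started at $\xi_0$ with inputs $\hat u_t$, produce the
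outputs $\hat y_t$. Thus $(\hat y_t,\hat u_t)_{t\ge0}$ is the orbit of $\xi_0$
for this problem.

By \eqref{e:conv} we have $\xi_t-\xi_{t+1}\to0$, and hence
$\hat u_t-\hat u_{t+1}\to0$. Comparing two subgradient residuals gives
$\hat u_{t,i}-\hat u_{t,j}\to0$ whenever $\pi(i)=\pi(j)$. All these differences
have constant norm, so $\hat u_\alpha=\hat u_\beta$ for $\alpha\sim\beta$. Then
$\hat D(\alpha,\beta)+\hat D(\beta,\alpha)
=\ip{\hat u_\alpha-\hat u_\beta,\hat y_\alpha-\hat y_\beta}=0$. Also
$\hat\eta_t=M_0^t\hat\eta_0$ tends to zero and has constant norm, so
$\hat\eta_0=0$. Altogether $\MM E_n=0$, which contradicts \eqref{e:mean}.
\end{proof}

\begin{cor}\label{c:sum}
For every orbit of every problem, $\sum_nE_n<+\infty$ and $(\norm{s_n})$
converges.
\end{cor}
\begin{proof}
Let $\Sigma_n:=\sum_{k<n}E_k$. Inequality \eqref{e:diss}, with left endpoint $K$,
gives a number $b$ such that $\Sigma_n\le b+K^2(\Sigma_{n+K+1}-\Sigma_{n-K})$
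for $n>K$. If $\Sigma_n\to+\infty$, then
$\Sigma_{n+K+1}\ge(1+\frac1{2K^2})\Sigma_{n-K}$ for large $n$, which contradicts
Lemma~\ref{l:subexp}. The second claim follows from Lemma~\ref{l:local}(ii).
\end{proof}

\section{Splitting schemes and the normal problem}\label{s:main}

\begin{theorem}[\bf main result]\label{t:main}
Suppose that the scheme is convergent and that its weights are nonnegative, the
latter being automatic if each function is called once. Consider any orbit of
any problem with constant $L'<L$. Let $i\in I$, and let $(\bar s_n)$ be a
subgradient residual. Let $j$ be a call with $\pi(j)=0$ if $0\in\Lambda$, and
any call otherwise. Then the following hold:
\begin{enumerate}
\item $y_{n,i}-y_{n+1,i}\to\kappa v$ and $\bar s_n\to v$ strongly.
\item $F_v(y_{n,j})\to\inf F_v\in\left[-\infty,+\infty\right[$.
\item If $F_v$ is bounded below, then
$\norm{y_{n,i}-y_{n+1,i}-\kappa v}+\norm{\bar s_n-v}=o(1/\sqrt n)$.
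\item If $Z\ne\varnothing$, then $(y_{n,i}+n\kappa v)$ is bounded and
$u_{n,i}\to\bar a_{\pi(i)}$ strongly.
\item If $F$ has a minimizer, then $(y_{n,i})$ converges weakly to a minimizer
that does not depend on $i$, and
\[
\norm{y_{n,i}-y_{n+1,i}}+\norm{\bar s_n}=o(1/n),\qquad
F(y_{n,j})-\min F=o(1/n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:local}(i),
\begin{equation}\label{e:reduce}
y_{n,i}-y_{n+1,i}=\kappa s_n+O(\sqrt{E_n}),\qquad\bar s_n=s_n+O(\sqrt{E_n}).
\end{equation}
By Corollary~\ref{c:sum}, the sequences $(s_n)$ and $(e_n)$ are bounded, and
$\mathcal E_n:=\sum_{k\ge n}E_k$ decreases to $0$. Consider the affine function
\[
\mathcal L_n(x):=\frac1\kappa\sum_{l\in I}c_l
\big(h_{\pi(l)}(y_{n,l})+\ip{u_{n,l},x-y_{n,l}}\big).
\]
It minorizes $F$ and has slope $s_n$, so $s_n\in\dom F^*$. For $q\in X$ put
$\Psi_n^q:=\mathcal L_n(z_n)-\ip{q,z_n}$. We need two estimates.

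First, by Lemma~\ref{l:local}(i)--(ii),
\begin{multline*}
\mathcal L_{n+1}(z_{n+1})-\mathcal L_n(z_{n+1})\\
=\frac1\kappa\sum_lc_l\Big(D\big((n+1,l),(n,l)\big)
-\ip{u_{n+1,l}-u_{n,l},e_{n+1,l}}\Big)=O(E_n).
\end{multline*}
Hence
$\Psi^q_{n+1}-\Psi^q_n\le-\kappa\ip{s_n-q,s_n}+C\norm{s_n-q}\sqrt{E_n}+CE_n$.
Since $2\ip{s_n-q,s_n}=\norm{s_n}^2-\norm q^2+\norm{s_n-q}^2$, Young's
inequality gives
\begin{equation}\label{e:descent}
\Psi^q_{n+1}\le\Psi^q_n-\tfrac\kappa2\big(\norm{s_n}^2-\norm q^2\big)+CE_n .
\end{equation}

Second, we claim that the gap
$\zeta_n:=F(y_{n,j})-\mathcal L_n(y_{n,j})\ge0$ is local. We have
$\kappa\zeta_n=\sum_lc_lD_l(y_{n,j})$, where
$D_l(x):=h_{\pi(l)}(x)-h_{\pi(l)}(y_{n,l})-\ip{u_{n,l},x-y_{n,l}}$. If
$\pi(l)=0$, then $D_l(y_{n,j})\le E_n$. Otherwise choose $t\in\ZZ$ and
$\mu\in[0,1]$ with $\tau_j=\tau_l-\mu t\kappa$, and put
$y':=(1-\mu)y_{n,l}+\mu y_{n+t,l}$. By Lemma~\ref{l:local}(iii), $y_{n,j}-y'$ is
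local. The function $D_l$ is convex and nonnegative, with an $L'$-Lipschitz
gradient. Therefore
\[
D_l(y_{n,j})\le2D_l(y')+L'\norm{y_{n,j}-y'}^2
\le2D\big((n+t,l),(n,l)\big)+L'\norm{y_{n,j}-y'}^2,
\]
which proves the claim. In particular $\zeta_n\to0$ in the identity
\begin{equation}\label{e:value}
F(y_{n,j})-\ip{q,y_{n,j}}=\Psi_n^q+\ip{s_n-q,e_{n,j}}+\zeta_n .
\end{equation}

(i): We compare with an arbitrary $q\in\dom F^*$, as is done for gradient
descent in \cite{HS,Sakabe}. The left side of \eqref{e:value} is bounded below,
and hence so is $(\Psi_n^q)$. Summing \eqref{e:descent} gives
$\lim\norm{s_n}\le\norm q$. Thus $\lim\norm{s_n}\le\norm v$. By
Lemma~\ref{l:normal}(i),
\[
\norm{s_n-v}^2\le\delta_n:=\norm{s_n}^2-\norm v^2\to0 .
\]
Now use \eqref{e:reduce}. For later use, we sum Lemma~\ref{l:local}(ii) and let
$n'\to\infty$ in \eqref{e:diss} to get
\begin{equation}\label{e:tails}
\delta_n\le C\mathcal E_n,\qquad\mathcal E_n\le K\delta_n+K^2B_n\quad(n\ge K).
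\end{equation}

(ii) \& (iii): By \eqref{e:descent} with $q=v$, the sequence $(\Psi_n^v)$ has a
limit in $\left[-\infty,+\infty\right[$. By \eqref{e:value} and (i),
$F_v(y_{n,j})$ has the same limit. If this limit is $-\infty$, then (ii) holds
and (iii) is vacuous. Suppose that it is finite. Then $\sum\delta_n<+\infty$ by
\eqref{e:descent}, and so $\sum\mathcal E_n<+\infty$ by \eqref{e:tails}. As
$(\mathcal E_n)$ decreases, $\mathcal E_n=o(1/n)$. Hence
\[
\norm{s_n-v}^2+E_n\le C\mathcal E_n=o(1/n),
\]
which gives (iii). By Lemma~\ref{l:local}(i) it also gives
$\norm{z_n+n\kappa v}=o(\sqrt n)$. Let $x\in\dom F$. Evaluating
$\mathcal L_n\le F$ at $x-n\kappa v$ and using Lemma~\ref{l:normal}(ii), we find
\[
\Psi_n^v\le F_v(x-n\kappa v)+\ip{s_n-v,z_n+n\kappa v-x}\le F_v(x)+o(1).
\]
This proves (ii).

(iv): Here $\sum\mathcal E_n<+\infty$, as was just shown. By
Lemma~\ref{l:normal}(ii) there is $\bar z\in Z$ such that
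$\bar y_l:=\bar z+\tau_lv\in Z$ for all $l$. Put
\[
\bar x:=\bar z-\rho(\bar a),\qquad\omega_n:=\norm{u_n-\bar a^\pi},\qquad
\Gamma_n:=\sum_lc_l\ip{u_{n,l}-\bar a_{\pi(l)},y_{n,l}-\bar y_l}.
\]
By Lemma~\ref{l:normal}(iii), each inner product in $\Gamma_n$ is nonnegative,
and it is at least $\norm{u_{n,l}-\bar a_{\pi(l)}}^2/L'$ if $\pi(l)\ne0$. So
$\norm{a_{n,\lambda}-\bar a_\lambda}^2\le C\Gamma_n$ for $\lambda\ge1$. Since
$\sum_\lambda(a_{n,\lambda}-\bar a_\lambda)=s_n-v$, we get
\begin{equation}\label{e:omega}
\omega_n^2\le C(\Gamma_n+\mathcal E_n).
\end{equation}
By \eqref{e:xze},
$y_{n,l}-\bar y_l=x_n-\bar x+\rho(a_n-\bar a)+O(\sqrt{\mathcal E_n})$. The term
$\rho(a_n-\bar a)$ does not depend on $l$, and
$\sum_lc_l(u_{n,l}-\bar a_{\pi(l)})=\kappa(s_n-v)=O(\sqrt{\mathcal E_n})$. Therefore
\begin{equation}\label{e:Gamma}
\Gamma_n=\kappa\ip{s_n-v,x_n-\bar x}+O(\omega_n\sqrt{\mathcal E_n}).
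\end{equation}
With \eqref{e:omega} and Young's inequality this yields
$2\kappa\ip{s_n-v,x_n-\bar x}\ge\Gamma_n-C\mathcal E_n$. Set
$\tilde x_n:=x_n+n\kappa v$. Then $\tilde x_{n+1}=\tilde x_n-\kappa(s_n-v)$ and
$\ip{s_n-v,v}\ge0$. Consequently
\begin{equation}\label{e:fejer}
\norm{\tilde x_{n+1}-\bar x}^2\le\norm{\tilde x_n-\bar x}^2-\Gamma_n+C\mathcal E_n .
\end{equation}
So $(\norm{\tilde x_n-\bar x})$ converges, $\sum\Gamma_n<+\infty$ and
$\sum\omega_n^2<+\infty$. Since
$y_{n,i}+n\kappa v=\tilde x_n+\rho(a_n)+e_{n,i}$, this proves (iv).

(v): Now $v=0$, so the proof of (iv) applies to every $\bar z\in Z=\argmin F$.
As $y_{n,i}-x_n\to\rho(\bar a)$, \eqref{e:fejer} shows that
$(\norm{y_{n,j}-\bar z})$ converges for every $\bar z\in Z$. By (ii), all weak
cluster points of $(y_{n,j})$ lie in $Z$. Opial's lemma gives weak convergence,
and $y_{n,i}-y_{n,j}\to0$.

For the rates, \eqref{e:descent}, (ii) and $\mathcal L_n(\bar z)\le\min F$ give
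\[
\frac\kappa2\sum_{k\ge n}\delta_k\le\Psi_n^0-\min F+C\mathcal E_n
\le\ip{s_n,z_n-\bar z}+C\mathcal E_n .
\]
By \eqref{e:Gamma},
$\ip{s_n,z_n-\bar z}=\Gamma_n/\kappa+O(\omega_n\sqrt{\mathcal E_n})$, which is
summable. Hence $\sum n\delta_n<+\infty$. Also $\sum nB_n<+\infty$, because
$\sum nE_n\le\sum\mathcal E_n<+\infty$. By \eqref{e:tails},
$\sum n\mathcal E_n<+\infty$, and monotonicity gives $\mathcal E_n=o(1/n^2)$.
The first rate now follows from \eqref{e:reduce} and \eqref{e:tails}. The second
follows from $F(y_{n,j})-\min F\le\ip{s_n,y_{n,j}-\bar z}+\zeta_n$ and the
locality of $\zeta_n$.
\end{proof}

\section{Consequences for particular algorithms}\label{s:alg}

In this section $\Lambda=\{0,1\}$, $f=h_1$ and $g=h_0$.

\begin{rem}[\bf the classical normal problem]\label{r:moursi}
Let $\nabla f$ be nonexpansive and $T=\prox_g(\Id-\nabla f)$. This iteration is
a convergent scheme for $L=2$, with $\kappa=1$. So Theorem~\ref{t:main}(i) and
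\cite{BBR} identify \eqref{e:v} with the minimal displacement vector of $T$. The
normal solutions of \cite{BHM,Moursi} form the set
\[
Z_v=\Fix(v+T)=\{x\mid v\in\nabla f(x)+\partial g(x-v)\}.
\]
We have $Z\subseteq Z_v\subseteq v+Z$, so the two sets are empty or nonempty
together. The first inclusion follows from Lemma~\ref{l:normal}(ii)--(iii). For
the second, let $x\in Z_v$. Then $x-v\in Z_v$ by \cite[Proposition~2.5]{BM16},
and $\nabla f$ is constant on $Z_v$ by \cite[Propositions~3.4 and~4.1]{Moursi}.
Hence $v\in\partial F(x-v)$.
\end{rem}

To apply Theorem~\ref{t:main} one needs only a convergence result for solvable
problems and the weights.

\begin{example}
Let $\nabla f$ be $L'$-Lipschitz and let $\gamma>0$. Each of the following
methods satisfies $w_n-w_{n+1}\to\kappa v$, together with the other conclusions
of Theorem~\ref{t:main}:
\begin{enumerate}
\item The proximal heavy-ball method
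$w_{n+1}=\prox_{\gamma g}(w_n-\gamma\nabla f(w_n)+\mu(w_n-w_{n-1}))$, where
$0\le\mu<1$ and $\gamma L'<2(1-\mu)$. Here $\kappa=\gamma/(1-\mu)$.
\item Tseng's method $w_n'=\prox_{\gamma g}(w_n-\gamma\nabla f(w_n))$,
$w_{n+1}=w_n'-\gamma(\nabla f(w_n')-\nabla f(w_n))$, where $\gamma L'<1$. Here
$\kappa=\gamma$.
\item The forward-reflected-backward method
$w_{n+1}=\prox_{\gamma g}(w_n-2\gamma\nabla f(w_n)+\gamma\nabla f(w_{n-1}))$,
where $2\gamma L'<1$. Here $\kappa=\gamma$.
\end{enumerate}
\end{example}
\begin{proof}
Take $L=2(1-\mu)/\gamma$, $1/\gamma$ and $1/(2\gamma)$, respectively. On solvable
problems, $w_n-w_{n+1}\to0$ in (i) because
$F(w_n)+\frac\mu{2\gamma}\norm{w_n-w_{n-1}}^2$ decreases by at least
$(\frac{1-\mu}\gamma-\frac{L'}2)\norm{w_{n+1}-w_n}^2$ at each step (see
\cite{OCBP}). In (ii), $w_n-w_n'\to0$ by \cite{Tseng}. In (iii),
$w_n-w_{n+1}\to0$ by \cite{MT}. In each case \eqref{e:conv} follows from the
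defining equations. Methods (i) and (iii) call each function once, with
$x_n=(w_n-\mu w_{n-1})/(1-\mu)$ and $x_n=w_n+\gamma\nabla f(w_{n-1})$,
respectively. The weights in (ii) are $(0,\gamma,\gamma)$.
\end{proof}

Periodic long steps, as studied in \cite{Grimmer}, give schemes that are far
from nonexpansive.

\begin{example}[\bf convergent steps with exponential sensitivity]\label{ex:long}
Let $L=1$, let $T_\gamma:=\prox_{\gamma g}(\Id-\gamma\nabla f)$, and let
$T:=T_{5/2}T_1$. Then $T^nx-T^{n+1}x\to\frac72v$ for every problem and every $x$.
Yet there is a problem on $\RR$ with $v=1$ for which $(T^n)'(0)=(-5/4)^n$ for
all $n$.
\end{example}
\begin{proof}
Let $w'=T_1w$, $w''=T_{5/2}w'$ and
$q=w-w'+\nabla f(w')-\nabla f(w)\in\partial F(w')$. Since $\Id-\nabla f$ is
nonexpansive, $\norm q\le\norm{w-w'}$. By Fact~\ref{f:convex}(i),
\[
F(w)\ge F(w')+\ip{q,w-w'}+\tfrac12\norm{w-w'-q}^2
=F(w')+\tfrac12\norm{w-w'}^2+\tfrac12\norm q^2 .
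\]
Nonexpansiveness of the proximal map gives $\norm{w''-w'}\le\frac52\norm q$. The
descent lemma then gives
$F(w'')\le F(w')+(\frac12-\frac25)\norm{w''-w'}^2\le F(w')+\frac58\norm q^2$.
Thus $F(w'')\le F(w)-\frac38\norm{w-w'}^2$, and the scheme is convergent. Its
weights are $(1,1,\frac52,\frac52)$, so Theorem~\ref{t:main} applies with
$\kappa=\frac72$.

Now let $g=0$ on $\RR$. Put $w_0=0$ and $w_{k+1}=w_k-\gamma_k(1+2^{-k-2})$, where
$\gamma_k=1$ for even $k$ and $\gamma_k=\frac52$ for odd $k$. Prescribe
$f'(w_k)=1+2^{-k-2}$. Consecutive difference quotients of these data lie in
$\left]0,\frac18\right]$. We may therefore extend $f'$ to a nondecreasing
$\frac9{10}$-Lipschitz function that has slope $0$ near $w_k$ for even $k$, and
slope $\frac9{10}$ near $w_k$ for odd $k$. Then $v=\inf f'=1$, $T^n0=w_{2n}$, and
$T'(w_{2n})=1-\frac52\cdot\frac9{10}=-\frac54$.
\end{proof}

\begin{rem}[\bf scope]
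With two nonsmooth functions the drift can depend on the scheme. For the
indicator functions of two points $a\ne b$, the Douglas--Rachford operator has
displacement $a-b$ or $b-a$, according to the order of the functions. We do not
know whether Theorem~\ref{t:main}(i) holds for convergent schemes with negative
weights, or for monotone operators that are not subdifferentials. In
Theorem~\ref{t:main}(iv) we claim only that the shifted sequence is bounded. Its
convergence is a separate question, raised for averaged operators in \cite{BDM}.
\end{rem}

\end{document}
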